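# Optimizing Log-Determinants from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization from samples for the functions $f(S)=\ln\det(I+K_S)$, where $K$ is an unknown $n\times n$ positive semidefinite matrix. These are the objectives of maximum entropy sampling, Gaussian sensor placement and Bayesian experimental design. The known constant-factor guarantees for them require bounded curvature, which they do not have in general.

We determine the trade-off between samples and approximation for the whole class, up to a logarithmic factor in the exponent. With $n^r$ uniformly random sets of size at most $k$, the best ratio lies between $k^{-O(1/r)}$ and $k^{-\Omega(1/(r\log r))}$. Thus polynomially many samples give ratio $k^{-\epsilon}$, and $n^{O(\log k/\epsilon)}$ samples give ratio $1-\epsilon$. Any constant ratio requires $n^{\Omega(\log k/\log\log k)}$ samples, under every distribution over feasible sets. The algorithm is information-theoretic and tolerates noise. Under the spectral condition usually invoked to bound the curvature, polynomially many samples give ratio $1-\epsilon$, and polynomial time gives $1-1/e-\epsilon$.

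## 1 Introduction

A decision maker often has a record of past choices and their values, but no way to evaluate a new choice. Whether the record is enough to make a good decision depends on the objective. In the following problems the objective is the same.

- **Sensor placement:** A Gaussian field with covariance $K$ is measured, with unit noise, at a set $S$ of locations. The information gained is $\frac12\ln\det(I+K_S)$ [17]. Choosing the best $k$ locations is an instance of maximum entropy sampling [10].

- **Experimental design:** Each experiment is a noisy linear measurement of a standard Gaussian parameter. A Bayesian D-optimal design maximizes $\ln\det(I+K_S)$, where $K$ is the Gram matrix of the measurements.

- **Diverse selection:** In a determinantal point process with kernel $I+K$, the most likely set of $k$ items maximizes $\ln\det(I+K_S)$ [11].

We call $f(S)=\ln\det(I+K_S)$ a *log-determinant function*. It is monotone and submodular, so the greedy algorithm gives a $1-1/e$ approximation when $K$ is known [12].

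**Optimization from samples.** Suppose that $K$ is unknown and we only see pairs $(S,f(S))$ for random feasible sets $S$. Balkanski, Rubinstein and Singer introduced this model and showed that it is hard. With polynomially many samples the best ratio for monotone submodular functions is about $n^{-1/4}$, and even coverage functions lose a polynomial factor [7]. The same authors showed that curvature $c$ permits the tight ratio $(1-c)/(1+c-c^2)$, and named maximum entropy sampling as an application [6].

Bounded curvature excludes much of what makes these problems interesting. Two accurate sensors at nearly the same location already push $c$ close to 1.

*How many samples does it take to optimize a log-determinant function of arbitrary curvature?*

We show that the answer is quasi-polynomial. Theorems 1 and 2 combine to give the following statement.

**Main theorem.** *Let $r_0\le r\le k/6$ and $n\ge k^4$, where $r_0$ is an absolute constant. The best ratio $\alpha$ for log-determinant functions from $n^r$ uniformly random feasible sets satisfies*
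$$k^{-O(1/r)}\ \le\ \alpha\ \le\ k^{-\Omega(1/(r\log r))}.$$

The algorithm does not need $n\ge k^4$, and the hardness holds for every distribution over feasible sets. Unlike coverage functions, log-determinants therefore have no fixed polynomial barrier. Unlike functions of bounded curvature, they admit no constant ratio from polynomially many samples.

We also return to the setting of [6]. The standard way to bound the curvature of a log-determinant function is to assume $\|K\|\le\kappa$, which gives $c\le\kappa/(1+\kappa)$ [18]. The resulting guarantee from [6] is of order $1/\kappa$. Theorem 3 shows that, for every fixed $\kappa$, polynomially many samples give ratio $1-\epsilon$, and polynomial time gives $1-1/e-\epsilon$.

Two questions remain open. One is the factor $\log r$ in the exponent. The other is whether our general algorithm, which fits a kernel to the data, can be made efficient.

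**A high-level overview of the techniques.** Any kernel that fits the samples agrees with $f$ on almost all feasible sets. It therefore agrees with $f$ on the entire Hamming ball of radius $2r+1$ around a random set $R$. After pivoting on $R$, the values on this ball are the small principal minors of a symmetric matrix. They determine the magnitudes of its entries and the signs of its short cycles.

They need not determine the signs of long cycles, so $f$ itself cannot be recovered. We avoid the long cycles instead. By growing balls, we carry out a large part of the changes that lead from $R$ to an optimal set, using only clusters of radius $r$. The value of the resulting set is known exactly.

For the hardness, flipping one sign in the Laplacian of a cycle changes its rank and none of its proper principal minors. Tensor powers amplify the gap in rank while keeping the small minors equal.

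### 1.1 Related work

**Optimization from samples.** Besides bounded curvature, positive results are known for additive and unit-demand functions [7] and for influence in stochastic block models [5]. Other work enriches the samples [9], weakens the benchmark [16], or changes the notion of learnability [13]. We know of no earlier result specific to log-determinants. Lemma 1 below simulates local membership queries in the sense of [3].

**Principal minors.** Rising, Kulesza and Taskar [14] reconstruct a symmetric matrix from an oracle for its principal minors. See [2] for general matrices. Urschel, Brunel, Moitra and Rigollet [21] show that the cost of learning a determinantal point process is governed by a shortest cycle basis, with a signed cycle as the hard instance. The induced-cycle argument in Lemma 2 and the single signed cycle come from this line of work. That work aims to recover the matrix, which can require minors of every order. We show that roughly logarithmic order is necessary and sufficient for optimization.

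**Tools.** Ball growing is due to Awerbuch [4]. Section 5 uses Barvinok's interpolation method [8]. See [1] for analytic extrapolation in continuous learning problems.

## 2 Optimization from samples

The ground set $N$ has $n$ elements, and a set is *feasible* if it has at most $k$ elements. A *kernel* is a real symmetric positive semidefinite matrix indexed by $N$. We write $K_S$ for a principal submatrix, $f=f_K$ for the log-determinant function, and $f_S(i)=f(S\cup i)-f(S)$. The empty determinant is 1. An optimal feasible set is denoted $S^\star$, and $\mathrm{OPT}=f(S^\star)$.

An algorithm receives $m$ independent pairs $(S,f(S))$ and returns a feasible set. Unless stated otherwise, $S$ is uniform over feasible sets, as in [6]. The algorithm has *ratio* $\alpha$ if, for every kernel, its output has expected value at least $\alpha\cdot\mathrm{OPT}$. As in [7], running time is unrestricted unless specified.

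We use two elementary facts. First, let $Z_j$ be the number of sets of size at most $j$. Every feasible set is the union of a set of size at most $k-d$ and one of size at most $d$, so
$$Z_d\le(n+1)^d\qquad\text{and}\qquad Z_k\le(n+1)^dZ_{k-d}.\tag{1}$$
Second, let $g$ be monotone and submodular with $g(\emptyset)=0$. Order a set $S$, and let $a_i\ge0$ be the marginal contribution of $i$ to its predecessors. Writing $a(\cdot)$ for sums of these numbers,
$$a(S)=g(S)\qquad\text{and}\qquad g(T)\ge a(T\cap S)\ \text{ for all }T.\tag{2}$$
Define
$$\mathrm{val}_g(T)=g(T)\cdot\frac{k}{\max(k,|T|)}.$$
By (2), a uniformly random subset of $T$ of size $\min(k,|T|)$ has expected value at least $\mathrm{val}_g(T)$.

## 3 A nearly optimal algorithm

Fix an integer $r\ge1$ with $d:=2r+1\le k$, and put
$$\rho=(2k)^{-1/(r+1)},\qquad \alpha_r=\frac{\rho}{2-\rho}\ \ge\ (2k)^{-2/(r+1)}.$$

**The algorithm.** Let $A=I+K$, let $R\subseteq N$, and let $Q=N\setminus R$. The *pivot of $K$ at $R$* is the symmetric matrix
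$$M=\begin{pmatrix}-A_R^{-1}&A_R^{-1}A_{RQ}\\ A_{QR}A_R^{-1}&A_Q-A_{QR}A_R^{-1}A_{RQ}\end{pmatrix}.$$
This is the principal pivot transform of $A$ with the rows in $R$ negated. Tucker's identity (see [20]) states that, for every $X\subseteq N$,
$$\det M_X=(-1)^{|X\cap R|}\,\frac{\det A_{R\triangle X}}{\det A_R}=(-1)^{|X\cap R|}\,e^{f(R\triangle X)-f(R)}.\tag{3}$$
The *graph* of a symmetric matrix has an edge for each nonzero off-diagonal entry. A vertex set $X$ is *shallow* if every connected component of the subgraph induced on $X$ has radius at most $r$.

---

**Algorithm 1** Optimization from samples for log-determinant functions

**Input:** samples $(S_j,f(S_j))$ for $j\le m$

1. $\hat K\leftarrow$ any kernel whose function $\hat f$ agrees with all the samples
2. $R\leftarrow$ a uniformly random set of size at most $k-d$
3. $\Gamma\leftarrow$ the graph of the pivot $\hat M$ of $\hat K$ at $R$
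4. $T\leftarrow$ a maximizer of $\mathrm{val}_{\hat f}$ among the sets $R\triangle X$ with $X$ shallow in $\Gamma$
5. **return** a uniformly random subset of $T$ of size $\min(k,|T|)$

---

**The analysis.** Lemma 1 shows that $\hat f$ is correct near $R$. Lemma 2 extends this to every candidate in Line 4. Lemma 3 shows that one of the candidates is good.

**Lemma 1.** *If $m\ge 2n(n+1)^{2d}(2n^3+\ln 2n)$, then with probability at least $1-1/n$,*
$$\hat f(R\triangle X)=f(R\triangle X)\quad\text{for all }|X|\le d.$$

*Proof.* For each feasible $S$, the expression $\det(I+K'_S)-\det(I+K_S)$ is a polynomial of degree at most $n$ in the $v\le n^2$ entries of $K'$. A list of $t$ polynomials of degree at most $n$ in $v$ variables has at most $\binom{tn+v}{v}$ zero patterns [15]. So, as $K'$ varies, the family of feasible sets on which $f_{K'}\ne f$ takes at most $(n2^n+1)^{n^2}\le e^{2n^3}$ different values.

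Let $\eta=1/(2n(n+1)^{2d})$. A fixed family of probability more than $\eta$ contains no sample with probability at most $e^{-\eta m}$. By a union bound, with probability at least $1-1/(2n)$ the functions $\hat f$ and $f$ differ on at most $\eta Z_k$ feasible sets.

Assume this, and fix $X$ with $|X|\le d$. The set $R\triangle X$ is uniform over $Z_{k-d}$ feasible sets. By (1), the two functions differ on it with probability at most $\eta(n+1)^d$. The sum over all $X$ is at most $1/(2n)$. $\square$

**Lemma 2.** *Let $M$ and $\hat M$ be real symmetric matrices whose principal minors of order at most $2r+1$ agree. Then they have the same graph, and $\det M_X=\det\hat M_X$ for every shallow $X$.*

*Proof.* The minors of orders one and two give $M_{ii}=\hat M_{ii}$ and $|M_{ij}|=|\hat M_{ij}|$. Give each edge the sign $\sigma_{ij}=M_{ij}/\hat M_{ij}$, and call a cycle *negative* if the product of its signs is $-1$.

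Suppose that some negative cycle has length at most $2r+1$, and take a shortest one. It has no chord, since a chord would split it into two shorter cycles, one of them negative. Expand the two minors on its vertex set. A permutation with a nonzero term either consists of fixed points and transpositions, or is one of the two orientations of the cycle. Terms of the first kind are the same for both matrices. The two orientations contribute a nonzero amount to one minor and its negative to the other. The minors differ, a contradiction.

Now let $X$ be shallow, and take a spanning tree of depth at most $r$ in each component. Choose signs $D_i$ with $\sigma_{ij}=D_iD_j$ on the tree edges. Every other edge inside $X$ closes a cycle of length at most $2r+1$ with its tree, so it satisfies the same equation. Thus $M_X=D\hat M_XD$ for $D=\mathrm{diag}(D_i)$. $\square$

**Lemma 3.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, let $\Gamma$ be any graph on $N$, and let $R$ and $S$ be feasible. One can find in polynomial time a shallow set $X$ with $\mathrm{val}_g(R\triangle X)\ge\alpha_r\,g(S)$.*

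*Proof.* We may assume $g(S)=1$. Let $a$ be as in (2), and let $Y=R\triangle S$. Define weights $w_i=a_i$ on $S\setminus R$ and $w_i=\alpha_r/k$ on $R\setminus S$. Then $w(Y)\le1+\alpha_r$.

Start with the subgraph induced on $Y$, and repeat the following while a vertex of positive weight remains. Take a heaviest remaining vertex, and let $B_j$ be the ball of radius $j$ around it in the remaining graph. Since $w(B_{r+1})\le2k\,w(B_0)$, some $0\le j\le r$ satisfies $w(B_j)\ge\rho\,w(B_{j+1})$. Add $B_j$ to $X$ and delete $B_{j+1}$.

No edge joins two of the chosen balls, so $X$ is shallow. Moreover,
$$w(Y\setminus X)\le(1-\rho)(1+\alpha_r)=1-\alpha_r.$$
Let $T=R\triangle X$ and $u=|T\setminus S|/k$. Since $Y\setminus X=T\triangle S$, the left side equals $1-a(T\cap S)+\alpha_ru$. Therefore
$$g(T)\ge a(T\cap S)\ge\alpha_r(1+u).$$
The lemma follows because $\max(k,|T|)\le(1+u)k$. $\square$

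**Theorem 1.** *For every kernel, Algorithm 1 with $n^{O(r)}$ samples has the following guarantee. With probability at least $1-1/n$ over the samples and $R$, its output has expected value at least $\alpha_r\mathrm{OPT}\ge(2k)^{-2/(r+1)}\mathrm{OPT}$.*

*Proof.* Assume the event of Lemma 1. By (3), the pivots $M$ and $\hat M$ have the same principal minors of order at most $d$. Lemma 2 and (3) then give $\hat f(R\triangle X)=f(R\triangle X)$ for every shallow $X$. So Line 4 maximizes $\mathrm{val}_f$ over these sets. By Lemma 3 with $g=f$ and $S=S^\star$, the maximum is at least $\alpha_r\mathrm{OPT}$. $\square$

A constant $r$ gives ratio $k^{-\epsilon}$, and $r=\lceil2\ln(2k)/\epsilon\rceil$ gives $\alpha_r\ge1-\epsilon$. If such a choice has $2r+1>k$, then $n^{O(r)}$ samples contain every feasible set with high probability, and we return the best one. We record three consequences of the proof.

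**Generic kernels.** For each $R$, every off-diagonal entry of the pivot is a nonzero rational function of $K$. To see this, give $A$ a single pair of nonzero off-diagonal entries. Hence for Lebesgue-almost every kernel the graph $\Gamma$ is complete, and every set is shallow already for $r=1$. For these kernels and $k\ge3$, polynomially many samples determine $f$ exactly on all sets, with high probability.

**Computation.** Only the fit in Line 1 has to be expensive. The proof shows that the optimum of $\hat f$ is at least $\alpha_r\mathrm{OPT}$. So Line 4 can be replaced by running greedy on $\hat f$ and applying Lemma 3 to the result. The guarantee becomes $(1-1/e)\alpha_r^2$.

**Noise.** Exact values are not essential. Appendix A proves the same guarantee, up to an additive $\epsilon$, from noisy values. When the entries of $K$ and the noise are polynomially bounded, the number of samples remains polynomial for constant $r$ and quasi-polynomial for $r=O(\log k)$.

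## 4 Hardness

We now show that the exponent in Theorem 1 is optimal up to a factor of $O(\log r)$.

**Technical overview.** Following [6, 7], we hide one good block of elements among several bad blocks, so that every sample meets every block in only a few elements. The difficulty is to realize the blocks by kernels. They must have the same small principal minors, so their entries have the same magnitudes. Yet the good kernel must have much larger rank.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $1\le r\le k/6$ be an integer and let $n\ge k^4$. For every distribution over feasible sets, no algorithm that uses $n^r$ samples has ratio greater than $k^{-\gamma/(r\ln(r+1))}$ for log-determinant functions.*

**Constructing the good and bad kernels.** Set
$$\ell=2r+1,\qquad p=\lfloor\log_\ell(k/2)\rfloor,\qquad q=\lfloor k/(2\ell^p)\rfloor,\qquad s=q\ell^p,\qquad\lambda=(1-1/\ell)^p.$$
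Since $3\le\ell\le k/2$, we have $p\ge\max(1,\frac14\log_\ell k)$ and $k/4\le s\le k/2$. Define symmetric $\ell\times\ell$ matrices by
$$x^\top L_gx=\sum_{i<\ell}(x_i-x_{i+1})^2+(x_\ell+x_1)^2,\qquad x^\top L_bx=\sum_{i<\ell}(x_i-x_{i+1})^2+(x_\ell-x_1)^2.$$
For a scale $\Lambda>1$, the good and bad kernels are the $s\times s$ matrices
$$K^g=\Lambda\,L_g^{\otimes p}\otimes I_q,\qquad K^b=\Lambda\,L_b^{\otimes p}\otimes I_q.$$

**Lemma 4.** *The matrices $K^g$ and $K^b$ are positive semidefinite and have norm at most $4^p\Lambda$. Moreover:*

1. *$\det(I+K^g_J)=\det(I+K^b_J)$ whenever $|J|<\ell$;*
2. *$\det K^g\ge\Lambda^s$, while $K^b$ has rank $\lambda s$.*

*Proof.* Both $L_g$ and $L_b$ are positive semidefinite with absolute row sums 4. This gives the first assertion.

Index the rows by $[\ell]^p\times[q]$, and let $J_a$ be the projection of $J$ on coordinate $a\le p$. If $|J|<\ell$, then $J_a$ misses a vertex of the $\ell$-cycle and so induces a forest. The matrices $L_g$ and $L_b$ differ only in the sign of one edge. Hence $(L_g)_{J_a}=D_a(L_b)_{J_a}D_a$ for a diagonal sign matrix $D_a$. Take the tensor product of these identities and restrict it to $J$. This gives $K^g_J=DK^b_JD$ for a diagonal sign matrix $D$, and proves part 1.

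The matrix $L_b$ is the Laplacian of the cycle and has rank $\ell-1$. The $\ell$ linear forms defining $L_g$ have determinant 2, so $\det L_g=4$. Part 2 follows from the formulas for the rank and determinant of a tensor product. $\square$

The hard instance has $t\le k$ disjoint blocks of size $s$ and a further set $F$ of at most $k$ elements. They are placed in $N$ uniformly at random. One block $G$, chosen uniformly and independently, is good. The kernel $K$ is block diagonal. It equals $K^g$ on $G$, $K^b$ on each other block, $\Lambda I$ on $F$, and zero elsewhere. Let $\mathcal E$ be the event that every sample has fewer than $\ell$ elements in every block.

**Lemma 5.** *We have $\Pr[\mathcal E]\ge1-1/t$. Conditioned on $\mathcal E$, the placement and the algorithm's output, the good block is uniform among the $t$ blocks.*

*Proof.* A fixed feasible set has at least $\ell$ elements in a given block with probability at most $\binom k\ell(s/n)^\ell\le(k^2/n)^\ell\le n^{-\ell/2}$. So $\mathcal E$ fails with probability at most $n^r\,t\,n^{-\ell/2}\le t/k^2\le1/t$. The event $\mathcal E$ does not depend on which block is good. When it holds, neither do the sample values, by Lemma 4. $\square$

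*Proof of Theorem 2.* Let $T$ be the output. We show that $\mathbf E f(T)\le e^{-p/(300\ell)}\mathrm{OPT}$ on the random instance. This suffices, because OPT is the same for all realizations and $p/\ell=\Omega(\ln k/(r\ln(r+1)))$.

*Case 1: $p\ge14\ell$.* Take $t=\lceil e^{p/(2\ell)}\rceil$, $F=\emptyset$ and $\Lambda=4^p$. By Lemma 5, $\mathbf E|T\cap G|\le2k/t\le8s/t$. By Lemma 4, $\mathrm{OPT}\ge s\ln\Lambda$ and
$$f(T)\le\mathrm{rank}(K_T)\ln(1+\Lambda^2)\le3\ln\Lambda\cdot\big(|T\cap G|+(t-1)\lambda s\big).$$
Since $\lambda\le e^{-p/\ell}$, the ratio is at most
$$24/t+3(t-1)\lambda\le27e^{-p/(2\ell)}\le e^{-p/(4\ell)}.$$

*Case 2: $p<14\ell$.* Take $t=2$ and $|F|=k-s-\lambda s$. Then $K$ has rank $k$, so some feasible principal submatrix has rank $k$. Condition as in Lemma 5 and put $x=|T\cap F|\le|F|$. The expected rank of $K_T$ is at most
$$x+\frac{k-x}2+\lambda s\le k-\frac{(1-\lambda)s}2.$$
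Since $\Pr[\mathcal E]\ge1/2$, the unconditional expected rank is at most $k(1-(1-\lambda)/16)$.

As $\Lambda\to\infty$, the quotient $f(S)/\ln\Lambda$ tends to $\mathrm{rank}(K_S)$, uniformly over the finitely many sets and realizations. For large $\Lambda$ the ratio is therefore at most $1-(1-\lambda)/20$. Finally, $1-\lambda\ge1-e^{-p/\ell}\ge p/(15\ell)$. $\square$

Case 1 alone rules out every constant ratio when $r=o(\log k/\log\log k)$. Its kernels have integer entries of magnitude at most $8^p\le k^2$, so this hardness does not come from large numbers.

## 5 Kernels with bounded spectrum

We now assume that $\|K_S\|\le\kappa$ for every feasible $S$, for a known constant $\kappa\ge1$. This is weaker than the condition $\|K\|\le\kappa$ that bounds the curvature. Under it, the samples can stand in for an oracle for marginal contributions.

**Theorem 3.** *Let $0<\epsilon<1/4$. With $n^{O_\kappa(\log(1/\epsilon))}$ samples, and that much time per evaluation, one can compute estimates $\hat f_S(i)$ such that, with probability at least $1-1/n$,*
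$$|\hat f_S(i)-f_S(i)|\le\epsilon f_S(i)+\epsilon\,\mathrm{OPT}/k\quad\text{for all feasible }S\text{ and all }i\notin S.$$
*On this event, exhaustive search finds a set of value at least $(1-4\epsilon)\mathrm{OPT}$, and greedy finds one of value at least $(1-1/e)(1-4\epsilon)\mathrm{OPT}$.*

*Proof.* Let $d=O_\kappa(\log(1/\epsilon))$ be chosen below. If $k\le d+1$, the samples contain every feasible set with the required probability. Otherwise let $R$ be uniform over sets of size at most $k-d-1$. Fix $S$ and $i\notin S$, and define
$$h(T)=f(T\cup i)-f(T\setminus i),\qquad R^W=(R\setminus W)\cup(S\cap W),$$
$$v_W=\mathbf E_R\,h(R^W),\qquad g(z)=\sum_{W\subseteq N}z^{|W|}(1-z)^{n-|W|}v_W=\sum_jg_jz^j.$$
Then $g(1)=f_S(i)$. We estimate $g_0,\dots,g_d$ from the samples and extrapolate to $z=1$.

*Step 1: $g$ is bounded near $[0,1]$.* Write $K$ as the Gram matrix of vectors $u_j$, and let $V_T=\sum_{j\in T}u_ju_j^\top$. Then $f(T)=\mathrm{tr}\ln(I+V_T)$. Every set $R^W\cup i$ has at most $2k$ elements, so $\|V_{R^W\cup i}\|\le2\kappa$.

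Let $\theta=2\kappa/(2\kappa+1)$. Define polynomials $q_j$ of degree at most $j$ by $q_j(0)=0$ and
$$q_j'(x)=\frac{1}{1+x}\left(1-\Big(\frac{2\kappa-x}{2\kappa+1}\Big)^j\right).$$
The function $\ln(1+x)-q_j(x)$ is $\theta^j$-Lipschitz on $[0,2\kappa]$. Adding $u_iu_i^\top$ to a matrix decreases none of its ordered eigenvalues and increases their sum by $K_{ii}$. So for $T=R^W$,
$$h(T)\ge\frac{K_{ii}}{1+2\kappa},\qquad\big|h(T)-\mathrm{tr}\,q_j(V_{T\cup i})+\mathrm{tr}\,q_j(V_{T\setminus i})\big|\le\theta^jK_{ii}.\tag{4}$$
For fixed $R$, the two traces are polynomials of degree at most $j$ in the indicator vector of $W$. Averaging gives a polynomial $p_j(z)$ of degree at most $j$ with $|g-p_j|\le\theta^jK_{ii}$ on $[0,1]$. Also $p_0=0$.

Let $E$ be the filled ellipse with foci $0$ and $1$ whose semi-axes sum to $\theta^{-1/2}/2$. By Bernstein's lemma (see [19, Ch. 8]), a polynomial of degree $j$ bounded by 1 on $[0,1]$ is bounded by $\theta^{-j/2}$ on $E$. Hence $\sum_j(p_{j+1}-p_j)$ converges uniformly on $E$. Its sum equals $g$ on $[0,1]$, and therefore on $E$. It follows that $|g|\le CK_{ii}$ on $E$, for some $C=C(\kappa)$.

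*Step 2: extrapolation.* For $L>0$, let
$$\phi(z)=-\frac1L\ln\big(1-(1-e^{-L})z\big),\qquad\beta=\frac{1-e^{-L-1}}{1-e^{-L}}>1.$$
Then $\phi(0)=0$ and $\phi(1)=1$. For $|z|\le\beta$ we have $-1/L\le\mathrm{Re}\,\phi(z)\le1+1/L$ and $|\mathrm{Im}\,\phi(z)|\le\pi/(2L)$. Choose $L=L(\kappa)$ so that this rectangle lies in $E$.

By Cauchy's estimate, the degree-$d$ Taylor polynomial of $g\circ\phi$, evaluated at 1, is within $CK_{ii}\beta^{-d}/(\beta-1)$ of $g(1)$. By the first inequality in (4), this error is at most $\epsilon f_S(i)$ for some $d=O_\kappa(\log(1/\epsilon))$. The value of the Taylor polynomial is $\sum_{j\le d}c_jg_j$, where $c_j$ is the sum of the coefficients of $\phi^j$ up to degree $d$. The coefficients of $\phi$ are nonnegative and sum to 1, so $c_j\in[0,1]$.

*Step 3: estimation.* Each $g_j$ is a linear combination of the $v_W$ with $|W|\le j$, with coefficients of total absolute value at most $(2n)^j$. The number $v_W$ depends only on $i$, $W$ and $S\cap W$. So $n^{O(d)}$ numbers serve all pairs $(S,i)$.

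For $|W|\le d$, the random sets $R^W\cup i$ and $R^W\setminus i$ are feasible. Their distributions are explicit, and by (1) they give each set probability at most $2^{d+1}/Z_{k-d-1}\le(2n+2)^{d+1}/Z_k$. Reweighting a sample therefore gives an unbiased estimate of $v_W$ of magnitude at most $(2n+2)^{d+1}\mathrm{OPT}$. By Hoeffding's inequality, $n^{O(d)}/\epsilon^2$ samples estimate all the sums $\sum_{j\le d}c_jg_j$ within $\epsilon\,\mathrm{OPT}/k$, with the required probability. These estimates are the $\hat f_S(i)$.

*Step 4: optimization.* Summing estimated marginals gives the value of every feasible set within $2\epsilon\,\mathrm{OPT}$. This proves the claim for exhaustive search. A greedy step from $S$ gains at least
$$(1-2\epsilon)\max_if_S(i)-\frac{2\epsilon\,\mathrm{OPT}}k\ \ge\ \frac{(1-4\epsilon)\mathrm{OPT}-f(S)}k.$$
Iterating this $k$ times proves the claim for greedy. $\square$

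# Appendix

## A Noisy samples

We keep the notation of Section 3. With noise we must ignore small entries of the pivot. A cycle can then have chords that are too small to be edges but large enough to affect its minor. We handle this by choosing a heaviest negative cycle instead of a shortest one.

**Lemma 6.** *Let $0<\theta<1$, $\mu=1/d!$ and $\tau=(\mu\theta)^{d+2}$. Let $M$ and $\hat M$ be symmetric matrices with entries in $[-1,1]$ whose principal minors of order at most $d$ agree within $\tau^2/3$. Let $X$ be shallow in the graph of pairs with $|\hat M_{ij}|\ge\theta$. Then, for some diagonal sign matrix $D$, all entries of $M_X-D\hat M_XD$ have magnitude at most $3\theta$.*

*Proof.* The minors of orders one and two give $|M_{ii}-\hat M_{ii}|\le\tau^2/3$ and $|M_{ij}^2-\hat M_{ij}^2|\le\tau^2$. So there are symmetric signs $\sigma_{ij}$, with $\sigma_{ii}=1$, such that $M'_{ij}:=\sigma_{ij}\hat M_{ij}$ is within $\tau$ of $M_{ij}$. The principal minors of $M'$ and $\hat M$ of order at most $d$ then agree within
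$$\tau^2/3+d\cdot d!\,\tau\le(\mu\theta)^d.\tag{5}$$

For a walk $P$ in the complete graph, let $w(P)$ be the product of the $|\hat M_{ij}|$ along it, and let $\sigma(P)$ be the product of its signs. Suppose that the threshold graph has a negative cycle of length at most $d$. Among all negative cycles of length at most $d$ in the complete graph, choose $C$ maximizing $\mu^{|C|}w(C)$. Then $w(C)\ge(\mu\theta)^d$.

A chord $e$ splits $C$ into two arcs of opposite signs. Let $P_e$ be the arc with $\sigma(P_e)=\sigma(e)$. Replacing $P_e$ by $e$ gives a shorter negative cycle, so $w(e)\le\mu\,w(P_e)$.

Any other negative cycle $C'$ on vertices of $C$ uses a chord. Replace each of its chords $e$ by $P_e$. The result is a negative closed walk on $C$. A closed walk on a cycle traverses all edges with the same parity, and here that parity must be odd. Since all entries have magnitude at most 1, we get $w(C')\le\mu\,w(C)$.

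Now expand the difference of the minors of $M'$ and $\hat M$ on the vertices of $C$. The two orientations of $C$ together contribute $\pm4w(C)$. Every other contributing permutation contains a negative cycle $C'\ne C$, so it contributes at most $2\mu\,w(C)$ in magnitude. The difference therefore has magnitude at least $2w(C)$, contradicting (5).

As in Lemma 2, there are now signs with $\sigma_{ij}=D_iD_j$ on all threshold edges inside $X$. The entries of $M_X-D\hat M_XD$ have magnitude at most $\tau$ on these edges and on the diagonal, and at most $2\theta+\tau$ elsewhere. $\square$

**Theorem 4.** *Let $0<\epsilon<1$, and suppose that $K_{ii}\le B$ for all $i$, for a known $B\ge1$. Suppose that each sample value has independent noise of magnitude at most $B$, with mean zero given the sampled set. Then the guarantee of Theorem 1 holds, with $\alpha_r\mathrm{OPT}-\epsilon$ in place of $\alpha_r\mathrm{OPT}$, from $(nB/\epsilon)^{O(r)}2^{O(r^2\log r)}$ samples.*

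*Proof.* Let $U=1+nB$ and $\theta=\epsilon/(12n^2U^2)$. Let $\tau$ be as in Lemma 6, and let $\zeta=\tau^2/(15\sqrt n\,(n+1)^d)$.

*Fitting.* On kernels with diagonal at most $B$, each $f_K(S)$ lies in $[0,nB]$ and is $n^2$-Lipschitz in $K$ for the entrywise maximum norm. So these functions have a uniform $\zeta$-net of size $(nB/\zeta)^{O(n^2)}$. In Line 1, minimize the empirical squared error over this net. By Hoeffding's inequality, $\mathrm{poly}(n,B,1/\zeta)$ samples give $\mathbf E_S(\hat f(S)-f(S))^2\le3\zeta^2$ with probability at least $1-1/(2n)$. By (1) and Markov's inequality, with overall probability at least $1-1/n$,
$$\sum_{|X|\le d}\big(\hat f(R\triangle X)-f(R\triangle X)\big)^2\le6n(n+1)^{2d}\zeta^2\le(\tau^2/6)^2.$$

*Applying Lemma 6.* Since $I\preceq I+K\preceq UI$, the entries of $M/U$ lie in $[-1,1]$. Marginal contributions are at most $\ln U$, so by (3) the principal minors of $M/U$ have magnitude at most 1. The same holds for $\hat M/U$. The exponential is 1-Lipschitz on the negative reals, so their minors of order at most $d$ agree within $\tau^2/3$. In Line 3, use the threshold graph of $\hat M/U$. For shallow $X$, Lemma 6 gives $\|M_X-D\hat M_XD\|\le3nU\theta$.

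*Comparing values.* Negating the rows of $M$ in $R$ gives a matrix whose symmetric part is block diagonal. Its blocks are $A_R^{-1}$ and the Schur complement of $A_R$, and both are at least $I/U$. Hence $\|M_X^{-1}\|\le U$, and likewise $\|\hat M_X^{-1}\|\le U$. Each of $|\det M_X|$ and $|\det\hat M_X|$ is therefore at most $(1+3nU^2\theta)^n$ times the other. By (3),
$$|\hat f(R\triangle X)-f(R\triangle X)|\le3n^2U^2\theta+\tau^2/6\le\epsilon/2$$
for every shallow $X$. Lemma 3 holds for any graph, so Line 4 finds $T$ with $\mathrm{val}_f(T)\ge\alpha_r\mathrm{OPT}-\epsilon$. $\square$
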